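\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand*{\nQ}[1]{\lVert #1\rVert_{\bm{Q}}}
\newcommand*{\nR}[1]{\lVert #1\rVert_{\bm{R}}}
\newcommand*{\dd}{\mathrm{d}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Quadratic Costs in Model Predictive Control of Non-Holonomic Vehicles:\\
A Direct Proof of a Standstill Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-holonomic vehicle under model predictive control~(MPC) may fail to start parking.
Rosenfelder, Ebel, Krauspenhaar, and Eberhard gave a criterion for this, valid for driftless systems with a positive definite quadratic cost, a finite horizon, an admissible zero input, and no terminal cost or constraint.
If the initial state is close enough to the setpoint and the gradient of the state cost there is orthogonal to all input directions, then the zero input is the unique optimizer.
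Their proof combines the maximum principle, a sufficiency theorem based on concavity, and a separate uniqueness argument.
This paper proves the criterion by expanding a square and using $2ab\leq a^2+b^2$ twice.
The proof needs no optimal control theory, works for locally Lipschitz input vector fields, and gives an explicit radius of order $1/T$ for long horizons~$T$.
The unicycle shows that this order cannot be improved in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
Wheeled vehicles cannot slide sideways, so correcting a small lateral error takes a comparatively large maneuver.
A model predictive controller weighs the expense of this maneuver against the error that it removes.
With a quadratic cost and no terminal conditions, the comparison can favor doing nothing, in which case the vehicle remains next to its setpoint forever.
Since this effect is a main reason to design non-quadratic costs for such vehicles, it is useful to have a short proof that displays its cause.

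The effect was established by M\"uller and Worthmann~\cite{MW} for the differentially driven robot.
Coron, Gr\"une, and Worthmann~\cite[Prop.~1]{CGW} transferred their argument to a related homogeneous system and developed a stability theory for homogeneous costs.
Rosenfelder, Ebel, Krauspenhaar, and Eberhard~\cite[Thm.~1]{REKE} then obtained a criterion for general driftless systems, which is the theorem considered here.
Their proof has three stages.
It verifies the conditions of Pontryagin's maximum principle for the zero input.
It then applies a sufficiency theorem~\cite[Thm.~2.1]{Sethi}, for which the maximized Hamiltonian is computed, differentiated twice, and examined by eigenvalue perturbation.
Finally, it imports uniqueness from~\cite{MW}.
The recent design study~\cite{KKB} refers to~\cite{MW,REKE} for the failure of quadratic costs, and we know of no earlier proof by a different route.

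The main contribution of this paper is to replace all three stages by one cost comparison.
It shows that, under the criterion of~\cite{REKE}, an input that is no more expensive than the zero input must itself be zero.
Existence, global optimality, and uniqueness thus follow together.
Local Lipschitz continuity of the vector fields suffices, and the required closeness to the setpoint becomes explicit.
Two short additions, neither of which is used in the proof, complete the picture.
First, a calculation for the unicycle shows that closeness to the setpoint is necessary and that our radius has the right order for long horizons.
Second, states meeting the criterion exist whenever the system is underactuated and its input vector fields are continuously differentiable and independent at the setpoint.
This replaces the case distinctions for individual vehicles in~\cite[App.~A]{REKE}.

The underlying ideas are classical.
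Direct comparison of costs is the basis of sufficiency theorems such as that of Leitmann and Stalford~\cite{LS}.
Treating the linear part of a cost through the dynamics is related to the rotated costs of economic MPC~\cite{DAR}.
That displacements transverse to the input directions are of second order is familiar from the ball-box theorem of sub-Riemannian geometry, see~\cite{Jean}.
None of these results is invoked below.

Section~\ref{sec:main} states the problem and gives the complete proof.
Section~\ref{sec:vehicles} applies the theorem to the vehicles of~\cite{REKE} and examines the radius, and Section~\ref{sec:concl} concludes.
The existence of suitable initial states is shown in App.~\ref{app:states}.

\section{Quadratic costs and standstill of driftless systems}\label{sec:main}
Let $\bm{G}\colon\mathbb{R}^{n_x}\to\mathbb{R}^{n_x\times n_u}$ be locally Lipschitz, let $\bm{Q}$ and $\bm{R}$ be symmetric and positive definite, and let $\mathcal{U}\subseteq\mathbb{R}^{n_u}$ be any set containing~$\bm{0}$.
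The setpoint is the origin.
We write $\nQ{\bm{x}}^2\coloneqq\bm{x}\tran\bm{Q}\bm{x}$ and $\nR{\bm{u}}^2\coloneqq\bm{u}\tran\bm{R}\bm{u}$ and use the stage cost $\ell(\bm{x},\bm{u})\coloneqq\nQ{\bm{x}}^2+\nR{\bm{u}}^2$.
For a horizon $T\in(0,\infty)$ and a measured state~$\bm{x}_0$, the controller solves the optimal control problem~(OCP)
\begin{equation}\label{eq:ocp}
\begin{aligned}
&\underset{\bm{u}(\cdot)}{\text{minimize}} && J(\bm{u})\coloneqq\int_0^T\ell(\bm{x}(t),\bm{u}(t))\,\dd t\\
&\text{subject to} && \dot{\bm{x}}(t)=\bm{G}(\bm{x}(t))\bm{u}(t),\qquad \bm{u}(t)\in\mathcal{U},\qquad \bm{x}(0)=\bm{x}_0.
\end{aligned}
\end{equation}
It applies the optimizer for one sampling period $\delta_t\in(0,T]$ and repeats this from the state reached.
An input is admissible if it is square integrable, takes values in~$\mathcal{U}$, and has an absolutely continuous state trajectory on~$[0,T]$.
Inputs that are not square integrable have infinite cost and can be ignored.
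Differential equations and inequalities, as well as equality of inputs, are understood almost everywhere.
The zero input is admissible and has the cost $J(\bm{0})=T\nQ{\bm{x}_0}^2$.

On the compact ball $\mathcal{B}\coloneqq\{\bm{x}\mid\nQ{\bm{x}}\leq1\}$, the map $\bm{G}$ is bounded and Lipschitz.
Hence, we can fix a constant $L>0$, depending only on $\bm{G}$, $\bm{Q}$, and $\bm{R}$, such that
\begin{equation}\label{eq:L}
\nQ{\bm{G}(\bm{x})\bm{u}}\leq L\nR{\bm{u}},\qquad
\nQ{(\bm{G}(\bm{x})-\bm{G}(\bar{\bm{x}}))\bm{u}}\leq L\nQ{\bm{x}-\bar{\bm{x}}}\nR{\bm{u}}
\end{equation}
for all $\bm{x},\bar{\bm{x}}\in\mathcal{B}$ and $\bm{u}\in\mathbb{R}^{n_u}$.
We first check that, near the origin, these bounds apply to every input that can compete with standing still.

\begin{lem}\label{lem:ball}
Let $\nQ{\bm{x}_0}<1/(1+LT)$, and let $\bm{u}$ be admissible with $J(\bm{u})\leq J(\bm{0})$.
Then, $\bm{x}(t)\in\mathcal{B}$ for all $t\in[0,T]$.
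\end{lem}
\begin{proof}
While $\bm{x}\in\mathcal{B}$, the Cauchy--Schwarz inequality and~\eqref{eq:L} give
\[
\frac{\dd}{\dd t}\nQ{\bm{x}}^2=2\,\bm{x}\tran\bm{Q}\bm{G}(\bm{x})\bm{u}\leq2L\nQ{\bm{x}}\nR{\bm{u}}\leq L\,\ell(\bm{x},\bm{u}).
\]
If $\nQ{\bm{x}}$ reached the value~$1$, integrating up to the first such time would yield the contradiction
$1\leq\nQ{\bm{x}_0}^2+LJ(\bm{u})\leq(1+LT)\nQ{\bm{x}_0}^2<1$.
\end{proof}

The following theorem is~\cite[Thm.~1]{REKE} with an explicit neighborhood.

\begin{thm}\label{thm:main}
Consider OCP~\eqref{eq:ocp} with locally Lipschitz~$\bm{G}$, symmetric $\bm{Q},\bm{R}\succ\bm{0}$, $\bm{0}\in\mathcal{U}$, and $T\in(0,\infty)$, and let $L$ be as in~\eqref{eq:L}.
If $\nQ{\bm{x}_0}<1/(1+LT)$ and
\begin{equation}\label{eq:crit}
\bm{x}_0\tran\bm{Q}\bm{G}(\bm{x}_0)=\bm{0},
\end{equation}
then $\bm{u}^\star\equiv\bm{0}$ is the unique optimal input.
In particular, if every neighborhood of the origin contains a non-zero solution of~\eqref{eq:crit}, then the MPC controller does not asymptotically stabilize the origin for any finite horizon.
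\end{thm}
\begin{proof}
Let $\bm{u}$ be admissible with $J(\bm{u})\leq J(\bm{0})$.
It suffices to show that $\bm{u}\equiv\bm{0}$.
Set $\bm{e}\coloneqq\bm{x}-\bm{x}_0$ and $E\coloneqq\int_0^T\ell(\bm{e},\bm{u})\,\dd t\in[0,\infty)$.
By Lemma~\ref{lem:ball}, the bounds~\eqref{eq:L} hold along the trajectory, so~\eqref{eq:crit} gives
\[
2\,\bm{x}_0\tran\bm{Q}\dot{\bm{e}}
=2\,\bm{x}_0\tran\bm{Q}\bigl(\bm{G}(\bm{x})-\bm{G}(\bm{x}_0)\bigr)\bm{u}
\geq-2L\nQ{\bm{x}_0}\nQ{\bm{e}}\nR{\bm{u}}
\geq-L\nQ{\bm{x}_0}\,\ell(\bm{e},\bm{u}).
\]
Since $\bm{e}(0)=\bm{0}$, it follows that $2\,\bm{x}_0\tran\bm{Q}\bm{e}(t)\geq-L\nQ{\bm{x}_0}E$ for all $t\in[0,T]$.
Expanding $\nQ{\bm{x}_0+\bm{e}}^2$ in the cost, we obtain
\begin{equation}\label{eq:compare}
0\geq J(\bm{u})-J(\bm{0})=E+\int_0^T2\,\bm{x}_0\tran\bm{Q}\bm{e}(t)\,\dd t\geq\bigl(1-LT\nQ{\bm{x}_0}\bigr)E.
\end{equation}
The factor in parentheses is positive.
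Thus, $E=0$ and therefore $\bm{u}\equiv\bm{0}$.

From such a state, the closed loop solves the same OCP at every sampling instant and never moves.
Non-zero states of this kind in every neighborhood of the origin rule out asymptotic stability.
\end{proof}

Inequality~\eqref{eq:compare} has a mechanical meaning.
The quantity $E$ is the expense of the maneuver, measured from its starting pose.
By~\eqref{eq:crit}, no input direction at~$\bm{x}_0$ reduces the weighted distance to the setpoint to first order, so the vehicle must first move to make a useful direction available.
The resulting saving is at most $LT\nQ{\bm{x}_0}E$, which is less than the expense if the initial error is small.
Integrating by parts, the integral in~\eqref{eq:compare} equals $-\int_0^T\bm{\lambda}\tran\dot{\bm{x}}\,\dd t$ with $\bm{\lambda}(t)=2(t-T)\bm{Q}\bm{x}_0$, which is the adjoint variable of~\cite{REKE}.

\medskip\noindent\textbf{Remark 1}\quad
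Theorem~\ref{thm:main} has the full strength of the result in~\cite{REKE}.
The assumption $\bm{0}\in\mathcal{U}$ is implicit there, as the zero input is claimed to be optimal.
The statement in~\cite{REKE} refers to solutions of~\eqref{eq:crit} in arbitrarily small balls without naming a radius, and its proof takes $\bm{x}_0$ sufficiently close to the origin for the given horizon.
This restriction is necessary: Section~\ref{sec:unicycle} shows that the assertion is false if it is read as covering all solutions of~\eqref{eq:crit}.
The further assumptions of~\cite{REKE}, namely smoothness, controllability, $n_u<n_x$, and closedness of~$\mathcal{U}$, have not been used.

\medskip\noindent\textbf{Remark 2}\quad
If~\eqref{eq:L} holds on all of~$\mathbb{R}^{n_x}$, as it does with a suitable~$L$ for the four vehicles below, then Lemma~\ref{lem:ball} can be skipped.
For general smooth systems, the concavity argument of~\cite{REKE} would also need a localization.
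For example, consider the controllable system $\dot{\bm{x}}=[\,u_1\ \ u_1\sinh x_3\ \ u_2\,]\tran$ with identity weights and $\mathcal{U}=\mathbb{R}^2$.
The solutions of~\eqref{eq:crit} are $\bm{x}_0=[\,0\ \ a\ \ 0\,]\tran$, and the maximized Hamiltonian is
\[
\max_{\bm{u}}\bigl(\bm{\lambda}(t)\tran\bm{G}(\bm{x})\bm{u}-\ell(\bm{x},\bm{u})\bigr)=-\lVert\bm{x}\rVert_2^2+a^2(T-t)^2\sinh^2x_3.
\]
For $t<T$, this is not concave on~$\mathbb{R}^3$, however small $a\neq0$ is.
Theorem~\ref{thm:main} covers this system without change.

\section{Application to wheeled vehicles}\label{sec:vehicles}
To conclude that a particular controller fails, one needs non-zero solutions of~\eqref{eq:crit} arbitrarily close to the origin.
By Lemma~\ref{lem:states} in App.~\ref{app:states}, they exist for every $\bm{Q}\succ\bm{0}$ if $\bm{G}$ is continuously differentiable and $\operatorname{rank}\bm{G}(\bm{0})=n_u<n_x$.
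For smooth models, it is therefore enough to inspect~$\bm{G}(\bm{0})$.

\subsection{Unicycle}\label{sec:unicycle}
With $\bm{x}=[\,x\ \ y\ \ \theta\,]\tran$ and $\bm{u}=[\,v\ \ \omega\,]\tran$, the differentially driven robot obeys
\[
\dot{x}=v\cos\theta,\qquad\dot{y}=v\sin\theta,\qquad\dot{\theta}=\omega.
\]
Here, $\operatorname{rank}\bm{G}(\bm{0})=2<3$, so the controller fails to asymptotically stabilize the origin for all positive definite weights and finite horizons.

To examine the radius, let $\bm{Q}$ and $\bm{R}$ be identity matrices.
The columns of $\bm{G}$ are orthonormal and $\theta\mapsto(\cos\theta,\sin\theta)$ has Lipschitz constant~$1$, so~\eqref{eq:L} holds with $L=1$.
The solutions of~\eqref{eq:crit} are the parallel parking poses $\bm{x}_0=[\,0\ \ a\ \ 0\,]\tran$.
By Theorem~\ref{thm:main}, the robot stands still if $|a|<1/(1+T)$.

For a bound in the other direction, let $T\geq2\pi$ and let $\bm{0}$ be an interior point of~$\mathcal{U}$.
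We use a sinusoidal maneuver in the manner of Murray and Sastry~\cite{MS}.
For small $\eta>0$, apply $v=\eta\cos t$ and $\omega=\eta\sin t$ on $[0,2\pi]$ and the zero input afterwards.
Uniformly on $[0,2\pi]$, integration gives
\[
\theta=\eta(1-\cos t),\qquad x=\eta\sin t+O(\eta^3),\qquad
y=a+\eta^2\Bigl(\sin t-\frac{t}{2}-\frac{\sin2t}{4}\Bigr)+O(\eta^4).
\]
The robot then rests at $\theta=0$, $x=O(\eta^3)$, and $y=a-\pi\eta^2+O(\eta^4)$.
For fixed $a$ and $T$ and up to errors $O(\eta^4)$, the integrals of $x^2$, $\theta^2$, $v^2+\omega^2$, and $y^2-a^2$ over $[0,T]$ are $\pi\eta^2$, $3\pi\eta^2$, $2\pi\eta^2$, and $-2\pi a(T-\pi)\eta^2$, respectively.
Hence,
\[
J(\bm{u})-J(\bm{0})=2\pi\bigl(3-a(T-\pi)\bigr)\eta^2+O(\eta^4).
\]
For $a>3/(T-\pi)$, the zero input is thus not optimal, although~\eqref{eq:crit} holds.
In this example, the largest radius for which the first assertion of Theorem~\ref{thm:main} is true lies between $1/(1+T)$ and $3/(T-\pi)$.

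\subsection{Kinematic car and unicycles with trailers}
The remaining models in~\cite[Sec.~5]{REKE} are also smooth and have two inputs.
For the kinematic car, $n_x=4$ and the columns of $\bm{G}(\bm{0})$ are the first and fourth unit vectors.
For the unicycle with one or two trailers, $n_x=4$ or $n_x=5$, and the columns are the first and third unit vectors.
In each case, Lemma~\ref{lem:states} and Theorem~\ref{thm:main} show that no positive definite weights and no finite horizon make the controller based on OCP~\eqref{eq:ocp} asymptotically stabilize the origin.

\section{Conclusions}\label{sec:concl}
The standstill criterion of~\cite{REKE} follows from comparing the expense of a maneuver with the saving it can produce.
The comparison uses only a local bound and a local Lipschitz constant of the input matrix, and it settles optimality and uniqueness at once.
For locally Lipschitz driftless systems with positive definite quadratic costs, an admissible zero input, and no terminal conditions, every solution of~\eqref{eq:crit} at weighted distance less than $1/(1+LT)$ from the setpoint is an equilibrium of the closed loop.
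For costs that do achieve asymptotic stability with sufficiently long horizons, we refer to~\cite{CGW,KKB,REKE}.

\begin{thebibliography}{10}

\bibitem{Brockett}
R.~W. Brockett.
Asymptotic stability and feedback stabilization.
In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{CGW}
J.-M. Coron, L.~Gr\"une, and K.~Worthmann.
Model predictive control, cost controllability, and homogeneity.
\emph{SIAM J. Control Optim.}, 58(5):2979--2996, 2020.
Numbering as in arXiv:1906.05112.

\bibitem{DAR}
M.~Diehl, R.~Amrit, and J.~B. Rawlings.
A Lyapunov function for economic optimizing model predictive control.
\emph{IEEE Trans. Autom. Control}, 56(3):703--707, 2011.

\bibitem{Jean}
F.~Jean.
\emph{Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning}.
Springer, 2014.

\bibitem{KKB}
E.~F.~P. Krendelsberger, J.~Krauspenhaar, L.~Bold, M.~Rosenfelder, P.~Eberhard, H.~Ebel, and K.~Worthmann.
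Model predictive control: Systematic design tailored to nonholonomic systems.
arXiv:2610.29728, 2026.

\bibitem{LS}
G.~Leitmann and H.~Stalford.
A sufficiency theorem for optimal control.
\emph{J. Optim. Theory Appl.}, 8(3):169--174, 1971.

\bibitem{MW}
M.~A. M\"uller and K.~Worthmann.
Quadratic costs do not always work in MPC.
\emph{Automatica}, 82:269--277, 2017.

\bibitem{MS}
R.~M. Murray and S.~S. Sastry.
Nonholonomic motion planning: Steering using sinusoids.
\emph{IEEE Trans. Autom. Control}, 38(5):700--716, 1993.

\bibitem{REKE}
M.~Rosenfelder, H.~Ebel, J.~Krauspenhaar, and P.~Eberhard.
Model predictive control of non-holonomic vehicles: Beyond differential-drive.
arXiv:2205.11400, 2022.

\bibitem{Sethi}
S.~P. Sethi.
\emph{Optimal Control Theory: Applications to Management Science and Economics}.
Springer, 3rd edition, 2019.

\end{thebibliography}

\appendix
\section{Existence of initial states satisfying the criterion}\label{app:states}
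The existence of small non-zero solutions of~\eqref{eq:crit} is a hypothesis of~\cite[Thm.~1]{REKE} and is checked there for each vehicle separately.
Under a rank condition, it follows by counting equations and unknowns.
The same rank condition appears in Brockett's obstruction to smooth stabilizing feedback for driftless systems~\cite{Brockett}.

\begin{lem}\label{lem:states}
Let $\bm{G}$ be continuously differentiable near the origin with $\operatorname{rank}\bm{G}(\bm{0})=n_u<n_x$, and let $\bm{Q}=\bm{Q}\tran\succ\bm{0}$.
Then, every neighborhood of the origin contains a non-zero solution of~\eqref{eq:crit}.
\end{lem}
\begin{proof}
The solutions are the zeros of $\bm{h}(\bm{x})\coloneqq\bm{G}(\bm{x})\tran\bm{Q}\bm{x}\in\mathbb{R}^{n_u}$.
This map is continuously differentiable near the origin and vanishes there, and its Jacobian at the origin, $\bm{G}(\bm{0})\tran\bm{Q}$, has rank~$n_u$.
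By the implicit function theorem, its zero set is locally a submanifold through the origin of dimension $n_x-n_u\geq1$.
\end{proof}

\end{document}
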